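# COMPUTING ACTIVE SUBSPACES WITH DIRECTIONAL DERIVATIVES: MATCHING BOUNDS AT A FIXED SPECTRAL GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active subspace of a function of $m$ variables is usually estimated from Monte Carlo samples of the gradient. Without an adjoint solver, each sample costs $m$ directional derivatives, and accuracy $\varepsilon$ costs order $m\varepsilon^{-2}$ of them. We ask two questions: (i) How much of this cost can be avoided? (ii) How does the answer depend on the eigenvalues? Consider functions whose gradient norm is at most one and whose active subspace has dimension $n\le m/2$. Suppose the spectral gap is at least a given $\eta\le 1/(40n)$, and the inactive eigenvalues are bounded by given numbers $\sigma_1^2\ge\sigma_2^2\ge\cdots>0$ with sum at most one. We prove that the minimax mean squared subspace error from $Nm$ adaptively chosen directional derivatives, $N\ge n$, is

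$$\frac{1}{Nm}\Big(\sum_i\sigma_i\Big)^2+\frac1N\sum_{i>N}\sigma_i^2,$$

up to an absolute factor in $N$ and an overall factor that depends only on $\eta$ and $\sigma_1$. For a fixed gap and fixed geometric decay, the optimal cost is of order $m\log(1/\varepsilon)+\varepsilon^{-2}$, while methods that use whole gradients need order $m\varepsilon^{-2}$.

## 1. Introduction

Many simulation codes return a quantity of interest but not its derivatives. An engineer who wants to reduce the dimension of such a model with an active subspace [5] must obtain derivatives by finite differences. One directional derivative then costs at most two runs of the code, and one gradient costs $m+1$ runs, where $m$ is the number of inputs.

Constantine and Gleich [7] analyze the standard estimator, which averages the outer products of $N$ independent gradients, exact or approximate. Its error decays like $N^{-1/2}$. They also remark that column subsampling might help if the importance of a gradient could be judged before computing it. Directional derivatives make this possible, since a few of them reveal roughly how much of a gradient lies outside a given subspace.

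We determine how far the estimator of [7] can be improved in this way, or in any other way that uses function values and directional derivatives. Fix a gradient bound and a spectral gap, and let $\sigma_i^2$ bound the $i$th inactive eigenvalue; Section 2 gives the precise class. Any algorithm that evaluates $N$ whole gradients has worst-case mean squared error at least of order $N^{-1}\sum_i\sigma_i^2$. For the same $Nm$ directional derivatives spent freely, the governing quantity is

$$R(N)=\frac{1}{Nm}\Big(\sum_i\sigma_i\Big)^2+\frac1N\sum_{i>N}\sigma_i^2. \tag{1.1}$$

We prove a lower bound of this form for all adaptive randomized algorithms, and we attain it with an algorithm that does not know the spectrum. No logarithm separates the bounds. They differ by an absolute factor in the budget and by a factor that depends on the gap and on $\sigma_1$. For estimating the matrix that defines a one-dimensional active subspace, we obtain matching bounds with absolute constants.

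Section 2 defines the problem. Section 3 gives the algorithm and extends it to finite differences. Section 4 proves the lower bounds, and Section 5 evaluates the optimal cost for several spectra.

**Notation.** Unmarked norms are 2-norms, and $\|\cdot\|_F$ is the Frobenius norm. Hats mark estimates. We write $\lambda_i(A)$ for the $i$th largest eigenvalue of $A$ and $P_S$ for the orthogonal projector onto $S$. Finite sequences are extended by zeros. The relation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$.

## 2. Active subspaces and their cost

Let $\rho$ be any probability density on $\mathbb R^m$, known to the algorithm. Let $f\in C^1(\mathbb R^m)$ have a known gradient bound, which we scale to $\|\nabla f\|\le1$. Define

$$C=\int\nabla f\,\nabla f^T\rho\,dx,\qquad \lambda_i=\lambda_i(C),\qquad \tau_k=\sum_{i>k}\lambda_i,\qquad s=\sum_i\sqrt{\lambda_i}.$$

The first $n$ eigenvectors of $C$ form a matrix $W_1$, whose range is the active subspace. The error of an estimate with orthonormal basis $\hat W_1$ is

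$$\operatorname{dist}=\|\hat W_1\hat W_1^T-W_1W_1^T\|.$$

If $\hat W_1$ holds the first $n$ eigenvectors of a symmetric matrix $\hat C$, then the Davis–Kahan theorem [8] and Weyl's inequality give

$$\operatorname{dist}\le \frac{2\|\hat C-C\|}{\lambda_n-\lambda_{n+1}}. \tag{2.1}$$

A *query* is a pair $(x,v)$, and its answer consists of $f(x)$ and $v^T\nabla f(x)$. An algorithm is any measurable randomized rule for choosing queries adaptively and producing an output. It may return to a point any number of times. We count only queries.

Fix $n\ge1$, $m\ge 2n$, and $0<\eta\le1/(40n)$, and put $p=m-n$. The restriction on $\eta$ is mild, because $\operatorname{tr}C\le1$ forces the gap to be at most $1/n$. A *profile* is a sequence $\sigma_1\ge\cdots\ge\sigma_p>0$ with $\sum_i\sigma_i^2\le1$. Our class is

$$\mathcal F=\{f\in C^1(\mathbb R^m):\ \|\nabla f\|\le1,\ \ \lambda_n-\lambda_{n+1}\ge\eta,\ \ \lambda_{n+i}\le\sigma_i^2\text{ for }1\le i\le p\}.$$

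As in [7], no bound is imposed on higher derivatives. Let $e(Q)^2$ be the infimum, over algorithms with at most $Q$ queries, of $\sup_{f\in\mathcal F}\mathbb E\operatorname{dist}^2$.

### 2.1. Related literature

Holodnak, Ipsen, and Smith [18] and Lam et al. [20] sharpen the bounds of [7] using the intrinsic dimension of $C$. Their estimators use whole gradients, as does the multilevel method of [22], whose levels are discretizations of the model. Directional derivatives are used in the numerical study [6]. Eftekhari et al. [12] obtain a Frobenius error of order $m/\sqrt Q$ from $Q$ random function values, up to logarithms and a bias term.

There is also a literature on learning a covariance matrix from a few linear measurements of each sample [1, 15]. The closest result is due to Saad-Falcon, Ancelin, and Romberg [23]. For Gaussian samples with two adaptive measurements each, they find the minimax squared error $\lambda_1\lambda_2m^2/((\lambda_1-\lambda_2)^2Q)$ for the leading eigenvector. Their class bounds every inactive eigenvalue by $\lambda_2$, and (1.1) has the same factor $\lambda_2m^2/Q$ for such a flat profile. Their result is sharp in the gap, which ours is not. Ours covers every profile, allows any allocation of measurements among samples, and concerns bounded gradients at freely chosen points.

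Our algorithm combines residual sampling [9], column selection from a sketch [3, 10, 16], and multilevel Monte Carlo [13]. Treating a learned subspace separately to reduce variance appears in trace estimation [21] and in derivative-free optimization [4]. The additional task here is to learn the subspaces within the query budget and without logarithmic losses.

The second term of (1.1) also governs sampling and quadrature in Hilbert spaces [11, 19]. Our lower bound for it adapts the Schur product technique of [17, 19] to vector-valued integrands that are observed one linear functional at a time. For the first term we use the van Trees argument [14]. Bounding the Fisher information carried by a bit is an idea from distributed estimation [2].

## 3. Computing active subspaces with partial gradients

**Theorem 3.1.** *For each integer $N\ge1$ there is an algorithm with $O(Nm)$ queries whose symmetric output satisfies*

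$$\mathbb E\|\hat C-C\|_F^2\lesssim\frac{(1+s)^2}{Nm}+\frac{\tau_N}{N} \tag{3.1}$$

*for every $f\in C^1(\mathbb R^m)$ with $\|\nabla f\|\le1$. The constant in the query bound is absolute.*

The proof uses two known results, which we restate.

**Theorem 3.2** (Halko, Martinsson, and Tropp [16, Theorem 10.5 and its proof]). *Let $B\in\mathbb R^{m\times M}$ and $k\ge2$. Let $\Omega$ be an $m\times(2k+1)$ standard Gaussian matrix, and let $V$ be the row space of $\Omega^TB$. Then*

$$\mathbb E\|B-BP_V\|_F^2\le2\sum_{i>k}\lambda_i(BB^T).$$

When $2k+1\ge\operatorname{rank}B$, the error is zero almost surely, so no restriction on the dimensions is needed.

**Theorem 3.3** (Dolbeault and Chkifa [10, Theorem 1.1, bound (2)]). *Let $V\subseteq\mathbb R^M$ have dimension $d\ge2$. There is a random choice of at most $4d$ coordinates and weights, depending only on $V$, with the following property. For every $b\in\mathbb R^M$, the weighted least-squares fit $\tilde b\in V$ to those coordinates of $b$ satisfies $\mathbb E\|b-\tilde b\|^2\le5\|b-P_Vb\|^2$.*

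For a subspace $S\subseteq\mathbb R^m$, define the residual $T(S)=\operatorname{tr}((I-P_S)C)$. The following *refinement step* enlarges $S$. It takes an integer $2\le k\le2m$ and uses

$$\Pi=I-P_S,\qquad M=m+48k,\qquad M_0=kM.$$

1. **Screen.** Draw $M_0$ points $x_j$ independently from $\rho$, and write $r_j=\Pi\nabla f(x_j)$. With three queries per point, compute $w_j=\|Z_j^Tr_j\|^2$, where the $Z_j$ are independent $m\times3$ standard Gaussian matrices.
2. **Resample.** Draw $M$ indices independently with probabilities $\pi_j=w_j/\sum_iw_i$. Let $B$ have one column $r_j/\sqrt{MM_0\pi_j}$ for each draw. If every $w_j$ is zero, let $B=0$. We do not compute $B$.
3. **Sketch.** Compute $\Omega^TB$ as in Theorem 3.2. Extend its row space, if necessary, to a space $V$ of dimension $2k+1$.
4. **Select.** Apply Theorem 3.3 to $V$ to choose at most $4(2k+1)\le10k$ columns of $B$. Compute these columns in full, and add their span to $S$ to obtain $S'$.

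The step uses at most $3kM+(2k+1)M+10km\le600km$ queries.

**Lemma 3.4.** *The refinement step satisfies*

$$\mathbb E\,T(S')\le22\tau_k+\frac{8+12k\,T(S)}{M}.$$

*Proof.* Put $A=\Pi C\Pi$ and $\hat A=BB^T$. Almost surely, $w_j>0$ exactly when $r_j\ne0$. Hence the conditional mean of $\hat A$ after screening is $M_0^{-1}\sum_jr_jr_j^T$, and $\mathbb E\hat A=A$.

Let $U$ project onto the first $\min(k,\operatorname{rank}A)$ eigenvectors of $A$, and put $U^\perp=I-U$. Since $\lambda_i(A)\le\lambda_i$, we have $\operatorname{tr}(U^\perp A)\le\tau_k$. Let $P$ project onto the orthogonal complement of the selected columns. These columns lie in $S^\perp$, so $T(S')=\operatorname{tr}(PA)$.

Apply Theorem 3.3 to each row of $B$. The fit is the same linear function of the selected entries in every row. Thus the columns of the fitted matrix lie in the span of the selected columns. Together with Theorem 3.2, this gives

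$$\mathbb E\operatorname{tr}(P\hat A)=\mathbb E\|PB\|_F^2\le10\,\mathbb E\sum_{i>k}\lambda_i(\hat A)\le10\,\mathbb E\operatorname{tr}(U^\perp\hat A)\le10\tau_k. \tag{3.2}$$

Next we compare $\hat A$ with $A$. Let $F$ be the square root of the pseudoinverse of $UAU$, so that $A^{1/2}F=U$ and $\mathbb E\|Fr_j\|^2\le k$. Put $E=A-\hat A$ and $\xi=\|FE\|_F$. Adding the variances of the two sampling stages, and using $\|r_j\|\le1$, gives

$$\mathbb E\xi^2\le\frac{k}{M_0}+\frac1{MM_0^2}\,\mathbb E\sum_{j:\,r_j\ne0}\frac{\|Fr_j\|^2\|r_j\|^2}{\pi_j}.$$

We have $1/\pi_j=1+\sum_{i\ne j}w_i/w_j$ and $\mathbb Ew_i=3T(S)$. Given $r_j\ne0$, the ratio $\|r_j\|^2/w_j$ is the reciprocal of a $\chi^2_3$ variable, and so it has mean one. Therefore

$$\mathbb E\xi^2\le\frac k{M_0}+\frac{k}{MM_0}+\frac{3kT(S)}M\le\frac{2+3kT(S)}M. \tag{3.3}$$

For every realization,

$$\operatorname{tr}(PE)=\operatorname{tr}(PUE)+\operatorname{tr}(PUEU^\perp)+\operatorname{tr}(PU^\perp EU^\perp).$$

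Each of the first two terms is at most $\|PA^{1/2}\|_F\,\xi=\xi\sqrt{T(S')}$. The third is at most $\tau_k$, because $E\preceq A$. Since $2\xi\sqrt{T(S')}\le T(S')/2+2\xi^2$, it follows that

$$T(S')\le2\operatorname{tr}(P\hat A)+4\xi^2+2\tau_k.$$

Take expectations and apply (3.2) and (3.3). ∎

*Proof (Theorem 3.1).* Let $J\ge1$ be the least integer with $2^J\ge\min(N,m)$. Start from $S_0=\{0\}$. For $\ell=1,\dots,J$, obtain $S_\ell$ from $S_{\ell-1}$ by the refinement step with $k=2^\ell$. This uses $O(Nm)$ queries. Set $S_{J+1}=\mathbb R^m$, and write

$$P_\ell=P_{S_\ell},\qquad T_\ell=T(S_\ell),\qquad t_\ell=\mathbb ET_\ell.$$

We first bound $t_\ell$. Note that $k\tau_k\le k\sqrt{\lambda_k}\,s\le s^2$. Since $k/M\le1/48$, Lemma 3.4 shows that $u_\ell=2^\ell t_\ell$ satisfies

$$u_\ell\le22s^2+\tfrac16+\tfrac12u_{\ell-1},\qquad u_0\le1.$$

Hence $u_\ell\le44s^2+1$. Substituting this into Lemma 3.4 and using $M\ge m$ gives

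$$t_\ell\lesssim\tau_{2^\ell}+\frac{(1+s)^2}m,\qquad1\le\ell\le J. \tag{3.4}$$

For $0\le\ell\le J$, estimate $T_\ell$ with $m$ queries at fresh points $x_j$ drawn from $\rho$:

$$\hat T_\ell=\frac1m+\frac1m\sum_{j=1}^m\big(z_j^T(I-P_\ell)\nabla f(x_j)\big)^2,$$

where the $z_j$ are independent standard Gaussian vectors. Given $S_\ell$, each summand has mean $T_\ell$ and second moment at most $3T_\ell$. If $T_\ell>0$, Chebyshev's inequality bounds the conditional probability of $\hat T_\ell<T_\ell/2$ by $12/(mT_\ell)$. Since $\hat T_\ell\ge1/m$ always, we obtain

$$\mathbb E\hat T_\ell=t_\ell+1/m,\qquad \mathbb E\big[T_\ell^2/\hat T_\ell\big]\le14t_\ell. \tag{3.5}$$

For $g=\nabla f(x)$, decompose

$$gg^T=\sum_{\ell=0}^JY_\ell,\qquad Y_\ell=P_{\ell+1}gg^TP_{\ell+1}-P_\ell gg^TP_\ell.$$

One sample of $Y_\ell$ costs $\dim S_{\ell+1}\le d_\ell$ queries, where $d_\ell=40\cdot2^\ell$ for $\ell<J$ and $d_J=m$. Also $\|Y_\ell\|_F\le2\|(I-P_\ell)g\|$. Put

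$$\Gamma=\sum_{\ell=0}^J\sqrt{d_\ell\hat T_\ell},\qquad N_\ell=\Big\lceil \frac{Nm}{\Gamma}\sqrt{\hat T_\ell/d_\ell}\,\Big\rceil.$$

Let $\hat C$ be the sum over $\ell$ of the averages of $N_\ell$ fresh independent samples of $Y_\ell$. Its cost is at most $Nm+\sum_\ell d_\ell=O(Nm)$.

Given the subspaces and the $\hat T_\ell$, the estimate is unbiased, and its mean squared Frobenius error is at most

$$\sum_\ell\frac{4T_\ell}{N_\ell}\le\frac{4\Gamma}{Nm}\sum_\ell\sqrt{d_\ell}\,\frac{T_\ell}{\sqrt{\hat T_\ell}}.$$

The Cauchy–Schwarz and Minkowski inequalities, together with (3.5), give

$$\mathbb E\|\hat C-C\|_F^2\lesssim\frac1{Nm}\Big(\sum_{\ell=0}^J\sqrt{d_\ell(t_\ell+1/m)}\Big)^2. \tag{3.6}$$

It remains to estimate the sum. Its first term is $O(1)$. We have $\sum_\ell\sqrt{d_\ell/m}\lesssim1$, because $2^J\le2m$, and we have $\tau_{2^J}\le\tau_N$. Finally, $\tau_{2^\ell}\le\sum_{j\ge\ell}2^j\lambda_{2^j}$ implies

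$$\sum_{\ell\ge1}\sqrt{2^\ell\tau_{2^\ell}}\le\sum_{j\ge1}2^{j/2}\sqrt{\lambda_{2^j}}\sum_{\ell=1}^{j}2^{\ell/2}\le4\sum_{j\ge1}2^j\sqrt{\lambda_{2^j}}\le8s.$$

By (3.4), the sum in (3.6) is therefore $O(1+s+\sqrt{m\tau_N})$. ∎

**Corollary 3.5.** *There is an absolute integer $c_1$ such that, for $N\ge n$,*

$$e(c_1Nm)^2\lesssim\frac1{\eta^2}\Big(R(N)+\frac n{Nm}\Big)\lesssim\frac{n}{\eta^2\sigma_1^2}\,R(N).$$

*Proof.* On $\mathcal F$ we have $s\le\sqrt n+\sum_i\sigma_i$ and $\tau_{N+n}\le\sum_{i>N}\sigma_i^2$. Apply Theorem 3.1 with $N+n$ in place of $N$, and then apply (2.1). The last inequality follows from $R(N)\ge\sigma_1^2/(Nm)$. ∎

### 3.1. Approximate derivatives

The algorithm chooses spans, which need not depend continuously on the answers. A small random perturbation makes it stable.

**Theorem 3.6.** *Let $Q$, with $Nm\le Q\lesssim Nm$, bound the numbers of queries and sample points in Theorem 3.1. Suppose each derivative in a unit direction is returned with a deterministic error of size at most $\gamma_h\le1/(mQ^3)$. Then a modified algorithm with at most $Q$ queries satisfies (3.1).*

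*Proof.* The proof of Theorem 3.1 uses only that the sampled gradients $g_j$ are independent, identically distributed vectors of norm at most one. Let $b=1/(mQ)$, and draw a standard Gaussian vector $z_j$ for each sample point. Run the algorithm on the vectors $(g_j+bz_j)/2$. Multiply its output by four and project onto the unit Frobenius ball, which contains $C$. At each point, orthonormalize the requested directions and query only the new components.

Given the points and the earlier answers, each new value of $v^T(g_j+bz_j)$ is Gaussian with variance $b^2$. The derivative error shifts its mean by at most $\gamma_h$. By the chain rule for relative entropy and Pinsker's inequality, the laws of the exact and inexact outputs differ in total variation by at most $\sqrt Q\gamma_h/(2b)\le1/Q$.

Conditioning all the $z_j$ on $\|bz_j\|\le1$ changes the exact law by at most $Qmb^2\le1/Q$. Theorem 3.1 applies to the conditioned vectors, whose second-moment matrix is $(C+b_0^2I)/4$ for some $b_0\le b$. Adding $b_0^2I$ to $C$ increases $s$ by at most one and $\tau_N$ by at most $1/m$. It adds a Frobenius bias of at most $1/Q$. The squared error never exceeds four, so the two changes of law add $O(1/Q)$. All these terms are absorbed in (3.1). ∎

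If a Lipschitz constant for $\nabla f$ is known, forward differences with a sufficiently small step meet this tolerance. Then (3.1) needs only $O(Nm)$ exact function values. The Lipschitz constant affects the step size but not the count.

## 4. Lower bounds

**Theorem 4.1.** *There is an absolute integer $c_2$ such that the following hold for every density $\rho$, every class $\mathcal F$ from Section 2, and every integer $N\ge1$.*

*(i) $e(Nm)^2\gtrsim R(c_2N)$.*

*(ii) Every algorithm that evaluates $f$ and $\nabla f$ at no more than $N$ adaptively chosen points satisfies $\sup_{f\in\mathcal F}\mathbb E\operatorname{dist}^2\gtrsim N^{-1}\sum_i\sigma_i^2$.*

We reduce from the problem of averaging a list. A *list* consists of $K$ entries $(y_j,\beta_j)\in\mathbb R^p\times\{0,1\}$. Entry $j$ is *live* if $\beta_j=1$. A *measurement* $(j,v)$ returns $\beta_j$ and $\beta_jv^Ty_j$.

Let $\bar y$ be the average of the live vectors, and let $\Sigma$ be the average of $(y_j-\bar y)(y_j-\bar y)^T$ over the live entries. For $0<\delta\le1/4$, call the list *admissible* if at least half its entries are live, every live vector has norm at most $\delta$, and $\lambda_i(\Sigma)\le\sigma_i^2$ for all $i$.

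**Lemma 4.2.** *Fix $K$, $\delta$, and $\epsilon>0$. One can assign a function $f\in C^\infty(\mathbb R^m)$ to each list so that every query to $f$ can be answered with two measurements of a single entry, and $f(x)$ and $\nabla f(x)$ depend on at most one entry, determined by $x$.*

*If the list is admissible, then $f\in\mathcal F$. In that case, for any estimated subspace, the last $p$ coordinates $\hat y$ of $\hat W_1\hat W_1^Te_1$ satisfy*

$$\|\hat y-\bar y\|\le\operatorname{dist}+\delta\|\bar y\|+\epsilon.$$

*Proof.* Identify $\mathbb R^p$ with the last $p$ coordinates of $\mathbb R^m$. Since $\rho$ is a density, there are disjoint open slabs, $K$ of mass $1/(nK)$ and $n-1$ of mass $1/n$. Choose smooth functions $\chi_1,\dots,\chi_K$ and $\tilde\chi_2,\dots,\tilde\chi_n$ with values in $[0,1]$, each compactly supported in its own slab, such that

$$\int\chi_j^2\rho\,dx=\frac1{2nK},\qquad\int\tilde\chi_i^2\rho\,dx=\frac1{2n}.$$

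Define

$$f(x)=\frac1{2\omega}\Big[\sum_{j=1}^K\beta_j\chi_j(x)\sin\big(\omega(e_1+y_j)^Tx\big)+\sum_{i=2}^n\tilde\chi_i(x)\sin(\omega x_i)\Big].$$

A query $(x,v)$ in the $j$th slab requires only $\beta_j$, $\beta_jy_j^Tx$, and $\beta_jy_j^Tv$. This proves the first claim.

Let $\omega\to\infty$. The terms containing derivatives of the cutoffs vanish uniformly, so eventually $\|\nabla f\|\le1$ for all admissible lists. Since $\|e_1+y_j\|\ge1$, the Riemann–Lebesgue lemma shows that $C$ converges, uniformly over admissible lists, to

$$C_0=\frac1{16n}\Big[\sum_{i=2}^ne_ie_i^T+\bar\beta\,G\Big],\qquad G=(e_1+\bar y)(e_1+\bar y)^T+\Sigma. \tag{4.1}$$

Here $\bar\beta\ge1/2$ is the fraction of live entries.

Because $G_{11}=1$ and $\operatorname{tr}G\le1+\delta^2$, the largest eigenvalue $\mu$ of $G$ lies in $[1,1+\delta^2]$, and the others are at most $\delta^2$. Thus $\lambda_n(C_0)-\lambda_{n+1}(C_0)\ge7/(256n)>1/(40n)$. Also $C_0$ is a matrix of rank $n$ plus $\bar\beta\Sigma/(16n)$, so $\lambda_{n+i}(C_0)\le\sigma_i^2/16$.

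Hence we can fix $\omega$ so that, for every admissible list, $f\in\mathcal F$ and $\|W_1W_1^T-P_0\|\le\epsilon$. Here $P_0$ projects onto the first $n$ eigenvectors of $C_0$.

Put $Y=\Sigma+\bar y\bar y^T$, so that $\|Y\|\le\delta^2$. The range of $P_0$ is spanned by $e_2,\dots,e_n$ and $e_1+u$, where $u=(\mu I-Y)^{-1}\bar y$ and $\|u\|^2\le2\delta^2$. The last $p$ coordinates of $P_0e_1$ are $X\bar y$, where

$$X=\frac{(\mu I-Y)^{-1}}{1+\|u\|^2},\qquad\|X-I\|\le3\delta^2\le\delta.$$

The triangle inequality finishes the proof. ∎

**Lemma 4.3.** *There is an absolute constant $\delta\in(0,1/4]$ with the following property. Consider a random list of fixed length and a centered Gaussian vector $\theta\in\mathbb R^p$ with $\mathbb E\|\theta\|^2=\Delta^2>0$. Assume:*

*(a) Every estimator using $2Q$ adaptive measurements has $\mathbb E\|\hat\theta-\theta\|^2\ge\Delta^2/58$.*

*(b) With probability at least $1-\delta$, the list is admissible and $\|\bar y-\theta\|\le\delta(\Delta+\|\theta\|)$.*

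*Then $e(Q)^2\gtrsim\Delta^2$. If (a) instead holds for estimators that read $N$ whole entries, then the conclusion holds for algorithms that evaluate $f$ and $\nabla f$ at $N$ points.*

*Proof.* Put $c=1/58$, $t^2=c/3$, and $r^2=36/c$. Given an estimator $\hat\theta$, apply (a) to its projection onto the ball of radius $r\Delta$. The event $\|\theta\|>r\Delta$ contributes at most

$$4\,\mathbb E\|\theta\|^4/(r\Delta)^2\le12\Delta^2/r^2$$

to the mean squared error. On its complement, the projection does not increase the error, and the error is at most $2r\Delta$. Therefore

$$c\le t^2+12/r^2+4r^2\,\mathbb P\{\|\hat\theta-\theta\|\ge t\Delta\}.$$

With $\kappa=c^2/432$, it follows that $\mathbb P\{\|\hat\theta-\theta\|\ge\kappa\Delta\}\ge\kappa$.

Set $\delta=\kappa^2/100$ and $\epsilon=\sqrt\delta\,\Delta$. Run a subspace algorithm on the function from Lemma 4.2, and take $\hat\theta=\hat y$. With probability at least $\kappa-2\delta\ge\kappa/2$, the event in (b) holds, $\|\theta\|\le\Delta/\sqrt\delta$, and $\|\hat y-\theta\|\ge\kappa\Delta$. In that case $f\in\mathcal F$ and

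$$\kappa\Delta\le\operatorname{dist}+\delta\|\bar y\|+\epsilon+\|\bar y-\theta\|\le\operatorname{dist}+5\sqrt\delta\,\Delta.$$

Thus $\operatorname{dist}\ge\kappa\Delta/2$, and $\sup_{f\in\mathcal F}\mathbb E\operatorname{dist}^2\ge\kappa^3\Delta^2/8$. ∎

Gaussian vectors are unbounded, so we will use the bits $\beta_j$ to delete the large entries of a list. These bits reveal nonlinear information. The next lemma shows that they reveal little.

**Lemma 4.4.** *Let $(z_j,\beta_j)$ be independent pairs, where $z_j$ is standard Gaussian in $\mathbb R^p$ and the bit $\beta_j$ may depend on $z_j$. Let $y_j=\theta+Dz_j$, with $\theta$ and the diagonal matrix $D$ fixed. If $\mathcal T$ is the transcript of a deterministic adaptive procedure with at most $q$ measurements, then*

$$\mathbb E\Big\|\mathbb E\Big[\sum_jz_j\,\Big|\,\mathcal T\Big]\Big\|^2\le57q.$$

*Proof.* We use the following fact. If $z$ is centered with covariance at most $I$ and $\beta$ is a bit, then

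$$\mathbb E\|\mathbb E[z\mid\beta]\|^2\le1. \tag{4.2}$$

Indeed, the two conditional means average to zero, so they are multiples of one unit vector $u$. The left side is then at most $\mathbb E(u^Tz)^2$.

Given the earlier answers, each answer is a function of a single pair. By induction, the pairs remain independent given $\mathcal T$. Put $\zeta_j=\mathbb E[z_j\mid\mathcal T]$. For $i\ne j$ we get $\mathbb E\zeta_i^T\zeta_j=\mathbb Ez_i^Tz_j=0$. It therefore suffices to show $\mathbb E\|\zeta_j\|^2\le57\,\mathbb E\nu_j$, where $\nu_j$ counts the measurements of entry $j$.

Condition on all the other pairs. By conditional independence, this does not change $\zeta_j$. It also determines whether entry $j$ is ever measured. If it is not, then $\zeta_j=0$. So assume $\nu_j\ge1$.

Consider an auxiliary run in which entry $j$ is treated as live regardless of $\beta_j$. Let $\mathcal T'$ be its transcript. Suppose it measures entry $j$ a total of $\nu'$ times, and let $P$ project onto the span of the corresponding vectors $Dv$. Orthonormalize these vectors in order. The coordinates of $z_j$ that they reveal form an initial segment of a sequence of independent standard Gaussians $\xi_1,\xi_2,\dots$. Given $\mathcal T'$, the remainder $(I-P)z_j$ is centered Gaussian with covariance $I-P$. In particular,

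$$\|Pz_j\|^2\le2\nu'+X,\qquad X=\sup_{r\ge0}\sum_{i\le r}(\xi_i^2-2).$$

The inequality $\max(x,0)\le4e^{x/4}$ gives $\mathbb EX\le4\sum_{r\ge1}(2/e)^{r/2}\le25$.

On $\{\beta_j=1\}$ the two runs agree. There $\nu'=\nu_j$ and

$$\zeta_j=Pz_j+\mathbb E[(I-P)z_j\mid\mathcal T',\beta_j].$$

The last term has second moment at most one, by (4.2) applied conditionally on $\mathcal T'$. On $\{\beta_j=0\}$ we have $\zeta_j=\mathbb E[z_j\mid\beta_j]$, and (4.2) applies again. Hence

$$\mathbb E\|\zeta_j\|^2\le2(2\,\mathbb E\nu_j+25)+2+1\le57\,\mathbb E\nu_j. \qquad ∎$$

*Proof (Theorem 4.1).* Take $\delta$ from Lemma 4.3, and put $\alpha=\delta^2/8$ and $q=2Nm$. We construct three random lists that satisfy that lemma. When checking (a), we may fix the estimator's random seed.

*The first term of $R$.* Let $D=\alpha\operatorname{diag}(\sigma_1,\dots,\sigma_p)$, and draw

$$\theta\sim\mathcal N\Big(0,\frac{\operatorname{tr}D}qD\Big),\qquad y_j=\theta+Dz_j,$$

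where the $z_j$ are standard Gaussian vectors, independent of one another and of $\theta$. Then

$$\Delta^2=\frac{(\operatorname{tr}D)^2}q=\frac{\alpha^2(\sum_i\sigma_i)^2}{2Nm}\le\alpha^2.$$

Given these vectors, let the entries be live independently with probabilities $\phi(y_j)$, where

$$\phi(y)=\min\big(1,\ \max(0,\,2-2\|y\|/\delta)\big).$$

To check (a), let

$$\Xi=\sum_jz_j-\frac q{\operatorname{tr}D}\,\theta.$$

This is $D$ times the gradient in $\theta$ of the log joint density of $(\theta,y_1,\dots,y_K)$. The bits depend on $\theta$ only through the $y_j$, so $\Xi$ has conditional mean zero given the whole list. Every square-integrable estimator therefore satisfies

$$\mathbb E(\hat\theta-\theta)^T\Xi=-\mathbb E\,\theta^T\Xi=\operatorname{tr}D.$$

On the left we may replace $\Xi$ by $\mathbb E[\Xi\mid\mathcal T,\theta]$. Apply Lemma 4.4 conditionally on $\theta$. The cross term has mean zero, so this vector has second moment at most $57q+q$. The Cauchy–Schwarz inequality gives $\mathbb E\|\hat\theta-\theta\|^2\ge\Delta^2/58$, for every $K$.

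To check (b), note that each of the events $\|\theta\|>\delta/4$ and $\|Dz_j\|>\delta/4$ has probability at most $\delta^2/4$. Fix $\theta$ with $\|\theta\|\le\delta/4$. Then $\mathbb E\phi(y_j)\ge1-\delta^2/4$.

The map $\psi(y)=(1-\phi(y))y$ is odd, is 3-Lipschitz, and vanishes for $\|y\|\le\delta/2$. Hence

$$\|\mathbb E\psi(\theta+Dz_j)\|=\big\|\mathbb E[\psi(\theta+Dz_j)-\psi(Dz_j)]\big\|\le\tfrac34\delta^2\|\theta\|.$$

It follows that

$$\Big\|\frac{\mathbb E[\phi(y_j)y_j]}{\mathbb E\phi(y_j)}-\theta\Big\|\le\frac{\delta^2}{1-\delta^2/4}\,\|\theta\|\le\delta\|\theta\|.$$

By the law of large numbers, the following hold with conditional probability tending to one as $K\to\infty$: at least half the entries are live, $\|\bar y-\theta\|\le\delta(\Delta+\|\theta\|)$, and $K^{-1}\sum_jz_jz_j^T\preceq2I$. In that case

$$\Sigma\preceq\frac2K\sum_j(y_j-\theta)(y_j-\theta)^T\preceq4D^2.$$

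Live vectors have norm at most $\delta$ by construction, so the list is admissible. Dominated convergence gives (b) for large $K$. Thus $e(Nm)^2\gtrsim(\sum_i\sigma_i)^2/(Nm)$.

*Whole gradients.* Use the same construction with $\theta\sim\mathcal N(0,D^2/N)$. Now $\Delta^2=\alpha^2N^{-1}\sum_i\sigma_i^2\le\alpha^2$, and the proof of (b) is unchanged. After $N$ distinct entries are read, the posterior of $\theta$ is Gaussian with covariance $D^2/(2N)$. Every estimator thus has mean squared error at least $\Delta^2/2$. This proves (ii).

*The second term of $R$.* Put $c_2=\lceil24/\delta^3\rceil$. Let $\ell_0$ be the least integer with $2^{\ell_0}\ge12N/\delta^3$, so that $2^{\ell_0}\le c_2N$. If $2^{\ell_0}>p$, the second term of $R(c_2N)$ is zero. Otherwise, let $K=2^{\ell_1}$ be the largest power of two not exceeding $p$. For $\ell_0\le\ell\le\ell_1$, define

$$a_\ell=\alpha^22^\ell\big(\sigma_{2^\ell}^2-\sigma_{2^{\ell+1}}^2\big),\qquad a=\sum_\ell a_\ell.$$

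Summation by parts gives $a/\alpha^2=2^{\ell_0}\sigma_{2^{\ell_0}}^2+\sum_{\ell>\ell_0}2^{\ell-1}\sigma_{2^\ell}^2$. Since the profile is nonincreasing,

$$\frac{\alpha^2}2\sum_{i\ge2^{\ell_0}}\sigma_i^2\le a\le\alpha^2. \tag{4.3}$$

At level $\ell$, split $\{1,\dots,K\}$ into $2^\ell$ consecutive blocks of equal size. Let $b_\ell(j)$ be the block containing $j$. Make every entry live, and draw

$$\theta\sim\mathcal N\Big(0,\frac aqI\Big),\qquad y_j=\theta+\sum_\ell\sqrt{a_\ell/p}\;z_{\ell,b_\ell(j)},$$

where the $z_{\ell,b}$ are standard Gaussian vectors, independent of one another and of $\theta$. Then $\Delta^2=ap/q$ lies between $a/(4N)$ and $\alpha^2$.

To check (a), recall that adaptive linear measurements of a Gaussian vector give the same posterior as if the realized functionals had been fixed in advance. This follows by conditioning on one answer at a time; see also [24]. For fixed functionals the posterior mean is linear, and the posterior covariance does not depend on the answers.

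It therefore suffices to bound the error of estimators $\sum_jA_jy_j$ with fixed matrices satisfying $\sum_j\operatorname{rank}A_j\le q$. Put $A=\sum_jA_j$ and $A_{\ell,b}=\sum_{j\in b}A_j$. The mean squared error is

$$\frac aq\|I-A\|_F^2+\frac1p\sum_\ell a_\ell\sum_b\|A_{\ell,b}\|_F^2.$$

Every square matrix $X$ satisfies $(\operatorname{tr}X)^2\le\operatorname{rank}(X)\|X\|_F^2$. For each $\ell$, the block diagonal matrix with blocks $A_{\ell,b}$ has rank at most $q$ and trace $\operatorname{tr}A$. So the error is at least

$$\frac a{pq}\big[(p-\operatorname{tr}A)^2+(\operatorname{tr}A)^2\big]\ge\frac{ap}{2q}=\frac{\Delta^2}2.$$

To check (b), let $\Pi_\ell$ project $\mathbb R^K$ onto the vectors that are constant on the blocks of level $\ell$. These projectors are nested and have ranks $2^\ell$. Thus $\Theta=\sum_\ell a_\ell2^{-\ell}\Pi_\ell$ satisfies

$$\lambda_i(\Theta)=\sum_{\ell:\,2^\ell\ge i}a_\ell2^{-\ell}\le\alpha^2\sigma_i^2,\qquad\Theta_{jj}=a/K.$$

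The matrix with columns $y_j-\theta$ can be written as $H=\sqrt{K/p}\,Z\Theta^{1/2}$, where $Z$ is a $p\times K$ standard Gaussian matrix. We have $\mathbb E\|Z\|\le\sqrt p+\sqrt K\le2\sqrt p$, and

$$\mathbb E\|\bar y-\theta\|^2=\sum_\ell a_\ell2^{-\ell}\le a2^{-\ell_0}\le\delta^3\Delta^2/3.$$

By Markov's inequality, the bounds

$$\|Z\|\le6\sqrt p/\delta,\qquad\|\theta\|\le\delta/4,\qquad\|\bar y-\theta\|\le\delta\Delta$$

hold together with probability at least $1-\delta$. On this event, $\|y_j\|\le\delta/4+6\alpha/\delta=\delta$ for every $j$, and

$$\lambda_i(\Sigma)\le\lambda_i(HH^T/K)\le36\alpha^2\sigma_i^2/\delta^2\le\sigma_i^2.$$

This proves (b). Lemma 4.3 and (4.3) give $e(Nm)^2\gtrsim N^{-1}\sum_{i>c_2N}\sigma_i^2$. Combining the bounds for the two terms proves (i). ∎

For the matrix $C$ itself, with $n=1$, the bounds match with absolute constants for every profile.

**Corollary 4.5.** *Let $n=1$ and $N\ge1$. Every estimator of $C$ with at most $Nm$ queries satisfies*

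$$\sup_{f\in\mathcal F}\mathbb E\|\hat C-C\|^2\gtrsim R(c_2N)+\frac1{Nm}.$$

*There is an estimator with $O(Nm)$ queries that satisfies*

$$\sup_{f\in\mathcal F}\mathbb E\|\hat C-C\|_F^2\lesssim R(N)+\frac1{Nm}.$$

*Proof.* The upper bound is Theorem 3.1 with $N+1$ in place of $N$.

For the lower bound, we may symmetrize $\hat C$ and restrict to $\eta=1/40$. Theorem 4.1 and (2.1) give the first term. For the second, put $Q=Nm$ and take lists with all $y_j=0$. Let the bits be independent with common mean either $3/4$ or $3/4+1/(8\sqrt Q)$. A query reveals at most one bit, so the relative entropy of the second transcript law with respect to the first is at most $1/12$. For large $K$ and $\omega$, with probability arbitrarily close to one, the list is admissible and $16C_{11}$ is as close as we like to the chosen mean, by (4.1). Pinsker's inequality then forces an error of order $Q^{-1/2}$ with constant probability under one of the two laws. ∎

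## 5. Examples

Fix $n$ and $\eta$. The table gives the order of the least $Q$ with $e(Q)\le\varepsilon$. In the first four rows, the profile consists of the first $p$ terms of a fixed infinite sequence whose squares sum to at most one. The entries hold for all $m\ge2n$ and $0<\varepsilon\le\varepsilon_0$. The threshold $\varepsilon_0$ and the implied constants may depend on $n$, $\eta$, and the sequence, but not on $m$.

| Profile | Optimal number of directional derivatives |
|---|---|
| $\sigma_i\propto b^i$, $0<b<1$ | $m\log(1/\varepsilon)+\varepsilon^{-2}$ |
| $\sigma_i\propto i^{-r}$, $r>1$ | $m\varepsilon^{-1/r}+\varepsilon^{-2}$ |
| $\sigma_i\propto i^{-1}$ | $m\varepsilon^{-1}+\varepsilon^{-2}\log^2m$ |
| $\sigma_i\propto i^{-r}$, $1/2<r<1$ | $m\varepsilon^{-1/r}+m^{2-2r}\varepsilon^{-2}$ |
| $\sigma_i=p^{-1/2}$ | $m\varepsilon^{-2}$ |

To verify the first four rows, note that the sum of squares of the infinite sequence beyond index $p$ is at most a constant times $m^{-1}(\sum_{i\le p}\sigma_i)^2$. We may therefore extend the second sum in (1.1) to infinity. The second term then has order $b^{2N}/N$ in the first row and $N^{-2r}$ in the next three, with $r=1$ in the third row. In the last row, $R(N)$ has order $1/N$.

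Corollary 3.5 now gives the upper bounds. For the lower bounds, apply Theorem 4.1 with $N=\max(1,\lceil Q/m\rceil)$. Small $\varepsilon$ forces $N\ge2$, and hence $Q\ge Nm/2$.

In every row, Theorem 4.1(ii) shows that a method based on whole gradients needs order $\varepsilon^{-2}$ of them, or $m\varepsilon^{-2}$ directional derivatives. The estimator of [7] attains this order, since its mean squared Frobenius error is at most $1/N$. For a flat profile it is therefore optimal, up to these constants, among all algorithms. For geometric decay and $\varepsilon=m^{-1/2}$, it needs order $m^2$ directional derivatives, while order $m\log m$ are necessary and sufficient.

## 6. Summary and conclusions

We have studied the number of directional derivatives needed to estimate an active subspace, given a gradient bound, a spectral gap, and bounds on the inactive eigenvalues.

How much of the Monte Carlo cost can be avoided? With whole gradients, only a factor depending on the gap and $\sigma_1$ can be saved. With directional derivatives and fast eigenvalue decay, the cost of finding the important directions is added to the cost of averaging, and the saving can be of order $m$.

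How does the answer depend on the eigenvalues? It depends on the sum of their square roots and on their tail beyond the budget $N$, as in (1.1). Both terms are unavoidable.

The analysis has limits. We have not determined the optimal dependence of the subspace error on the gap or on a very small $\sigma_1$. The absolute constants are large, and we have not tested the algorithm numerically. The hard functions are smooth but oscillate rapidly, so a fixed bound on second derivatives might permit further savings.

## References

[1] M. Azizyan, A. Krishnamurthy, and A. Singh, *Extreme compressive sampling for covariance estimation*, arXiv:1506.00898.

[2] L. P. Barnes, Y. Han, and A. Özgür, *Lower bounds for learning distributions under communication constraints via Fisher information*, J. Mach. Learn. Res., 21 (2020).

[3] C. Boutsidis, P. Drineas, and M. Magdon-Ismail, *Near-optimal column-based matrix reconstruction*, SIAM J. Comput., 43 (2014).

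[4] K. Choromanski, A. Pacchiano, J. Parker-Holder, and Y. Tang, *From complexity to simplicity: Adaptive ES-active subspaces for blackbox optimization*, arXiv:1903.04268.

[5] P. G. Constantine, E. Dow, and Q. Wang, *Active subspace methods in theory and practice: Applications to kriging surfaces*, SIAM J. Sci. Comput., 36 (2014).

[6] P. G. Constantine, A. Eftekhari, and M. B. Wakin, *Computing active subspaces efficiently with gradient sketching*, arXiv:1506.04190.

[7] P. G. Constantine and D. F. Gleich, *Computing active subspaces with Monte Carlo*, arXiv:1408.0545.

[8] C. Davis and W. M. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM J. Numer. Anal., 7 (1970).

[9] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, *Matrix approximation and projective clustering via volume sampling*, Theory Comput., 2 (2006).

[10] M. Dolbeault and M. A. Chkifa, *Randomized least-squares with minimal oversampling and interpolation in general spaces*, SIAM J. Numer. Anal., 62 (2024); arXiv:2306.07435.

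[11] M. Dolbeault, D. Krieg, and M. Ullrich, *A sharp upper bound for sampling numbers in $L_2$*, Appl. Comput. Harmon. Anal., 63 (2023).

[12] A. Eftekhari, M. B. Wakin, P. Li, and P. G. Constantine, *Randomized learning of the second-moment matrix of a smooth function*, arXiv:1612.06339.

[13] M. B. Giles, *Multilevel Monte Carlo methods*, Acta Numer., 24 (2015).

[14] R. D. Gill and B. Y. Levit, *Applications of the van Trees inequality: A Bayesian Cramér–Rao bound*, Bernoulli, 1 (1995).

[15] A. Gonen, D. Rosenbaum, Y. Eldar, and S. Shalev-Shwartz, *Subspace learning with partial information*, arXiv:1402.4844.

[16] N. Halko, P. G. Martinsson, and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011).

[17] A. Hinrichs, D. Krieg, E. Novak, and J. Vybíral, *Lower bounds for the error of quadrature formulas for Hilbert spaces*, arXiv:2004.00274.

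[18] J. T. Holodnak, I. C. F. Ipsen, and R. C. Smith, *A probabilistic subspace bound with application to active subspaces*, arXiv:1801.00682.

[19] D. Krieg and J. Vybíral, *New lower bounds for the integration of periodic functions*, arXiv:2302.02639.

[20] R. Lam, O. Zahm, Y. Marzouk, and K. Willcox, *Multifidelity dimension reduction via active subspaces*, arXiv:1809.05567.

[21] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff, *Hutch++: Optimal stochastic trace estimation*, Symposium on Simplicity in Algorithms, 2021.

[22] F. Nobile, M. Raviola, and R. Tempone, *A function approximation algorithm using multilevel active subspaces*, arXiv:2501.12867.

[23] A. Saad-Falcon, B. Ancelin, and J. Romberg, *Global convergence of adaptive sensing for principal eigenvector estimation*, arXiv:2505.10882.

[24] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*, Academic Press, 1988.
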